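\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemmaA}{Lemma A.1}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\dd t}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\title{\Large Global null controllability for a stochastic Cahn-Hilliard equation with one localized control, and polynomial cost in the deterministic case}
\author{Claude}
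\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Cahn-Hilliard equation with cubic nonlinearity, Neumann boundary conditions and multiplicative noise is globally null controllable, almost surely, in any time and any dimension. There is one control, which acts in the drift on an arbitrary set of positive measure and has finite moments of all orders. The noise coefficient is Lipschitz and vanishes at zero. Near zero and near infinity it is linear up to a power remainder, with slopes independent of the space variable. For the classical equation without noise, we show that the cost of null controls grows at most polynomially in $1/T$, uniformly over all initial states with a given mean, although the cost for the linearized equation is exponential. The proofs rest on the Borsuk-Ulam theorem, the strong contraction caused by a large mass, and a restarting argument.
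\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Cahn-Hilliard equation, cost of fast controls, Borsuk-Ulam theorem}

\section{Introduction and Main Results}
\subsection{Motivation}
The Cahn-Hilliard equation $y_t=\Delta(-\Delta y+y^3-y)$ models the separation of a binary mixture into two phases \cite{CH}. The unknown is the difference of the concentrations, so $y=0$ is the perfectly mixed state. Random fluctuations were added to the model by Cook \cite{Cook}. The null controllability problem asks whether a source of matter in a small part of the sample can remix the whole sample by a prescribed time.

For the stochastic equation, this problem was taken up by Zhang, Gao and Yuan \cite{ZGY}. They proved null controllability for a one-dimensional fourth order equation with globally Lipschitz nonlinearities, a class that excludes the cubic term. They used two controls, the second of which acts in the diffusion on the whole domain. They left open the case of higher dimensions and the case of a single control.

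Here we treat the cubic equation in every dimension with a single localized control, for a class of nonlinear multiplicative noises. The cubic term turns out to help. In the absence of noise, it even removes the exponential cost of fast controls that is familiar from linear parabolic equations.

\subsection{Statement of main results}
Let $d\ge1$, let $G\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $G_0\subset G$ be a measurable set of positive measure. We take $0<T\le1$ and $Q=(0,T)\times G$. Longer times are covered by extending controls by zero.

Lebesgue measure on $G$ is normalized to have total mass one. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(G)$, and put
\[
\bar y=\la y,1\ra,\qquad \tilde y=y-\bar y,\qquad \zeta=\chi_{G_0}/\la\chi_{G_0},1\ra .
\]
Thus $\bar\zeta=1$. A symbol such as $\bar y^3$ always means $(\bar y)^3$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_j$. The Hilbert space $H_s$ has inner product $\la\cdot,\cdot\ra_s$ and norm
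\[
\|y\|_s^2=\bar y^2+\sum_{j\ge1}\lambda_j^s\la y,e_j\ra^2 .
\]
So $H_1=H^1(G)$, and $H_{-1}$ is its dual. We use the same notation for $\ell^2$-valued functions.

Let $(\Omega,\FF,\{\FF_t\}_{t\ge0},\PP)$ satisfy the usual conditions and carry a sequence $B=(B_i)$ of independent $\{\FF_t\}$-Brownian motions. We consider
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&\dd y=(\Delta\mu+\chi_{G_0}u)\dt+g(\omega,t,x,y)\cdot\dd B(t)&&\text{in }Q,\\
&\mu=-\Delta y+y^3+f(\omega,t,x,y)&&\text{in }Q,\\
&\partial_{\mathbf n}y=\partial_{\mathbf n}\mu=0&&\text{on }(0,T)\times\partial G,\\
&y(0)=y_0&&\text{in }G.
\end{aligned}
\right.
\end{equation}
The functions $f$ and $g$ are progressively measurable, with values in $\mathbb R$ and $\ell^2$ respectively. We suppress their first three arguments. Fix $\kappa>0$ and $\gamma\in(0,1/2]$. Our assumptions, all uniform in $(\omega,t,x)$, are the following.
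\begin{itemize}
\item[$\bf(A_1)$.] $f(0)=0$, $g(0)=0$, and $f,g$ are $\kappa$-Lipschitz in the last variable.
\item[$\bf(A_2)$.] There are progressive processes $a(t)\in\mathbb R$ and $b_0(t)\in\ell^2$, independent of $x$ and bounded by $\kappa$, such that
\[
|f(r)-a(t)r|+|g(r)-b_0(t)r|\le\kappa|r|^{1+\gamma}\qquad\text{for }|r|\le1.
\]
\item[$\bf(A_3)$.] There is a progressive process $b(t)\in\ell^2$, independent of $x$ and bounded by $\kappa$, such that
\[
|g(r)-b(t)r|\le\kappa|r|^{1-\gamma}\qquad\text{for }|r|\ge1.
\]
\end{itemize}
The classical equation has $f(r)=-r$. Admissible noise coefficients include $br$, $b\sin r$ and $br+\phi(x)r^2/(1+r^2)$, for any $b\in\ell^2$ and $\phi\in L^\infty(G;\ell^2)$. No smallness is required.

\begin{remark}
A solution of \eqref{eq} is an adapted process with paths in
\[
C([0,T];H_{-1})\cap L^\infty(0,T;L^2(G))\cap L^2(0,T;H_1)\cap L^4(Q)
\]
that satisfies the equation tested against every $e_j$. Under $(A_1)$, there is a unique solution for every $\FF_0$-measurable $y_0$ with values in $L^2(G)$ and every progressive $u$ with paths in $L^2(Q)$. Appendix A proves this, and also covers the feedback laws used below.
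\end{remark}

Carleman estimates give null controllability of forward stochastic parabolic equations when a second control acts in the diffusion. See \cite{TZ,GCL} for linear equations and \cite{HLP23,ZGY} for globally Lipschitz ones. With one localized control, the linear heat equation is null controllable if the noise coefficient is independent of $x$ \cite{Lu,HLP26} or, on the torus, analytic in $x$ \cite{LW1}. It need not be if the coefficient is only smooth \cite{HL}.

Much less is known about nonlinear equations with one control. Hern\'andez-Santamar\'ia and Peralta \cite{HP} allow a noise that is a nonlinear function of individual Fourier coefficients, or of finitely many of them, with a linear drift. For superlinear pointwise nonlinearities, the closest result is that of Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP22}, who steer small data to zero with probability close to one.

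For the deterministic Cahn-Hilliard equation, Guzm\'an \cite{Guz} proved local controllability in dimension one. Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT} proved global null controllability on tori of dimension at most three, but in one stage their control acts on the whole torus. L\"u and Wang \cite{LW2} obtained small-time global boundary controllability of the one-dimensional cubic heat equation. Their proof uses the maximum principle and nodal counting, which are not available for \eqref{eq}.

Our first result is global and holds with probability one.

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$. For every $T\in(0,1]$ and every $y_0\in L^2(G)$, there is a progressive control $u$ such that the solution of \eqref{eq} satisfies $y(T)=0$, $\PP$-a.s. Moreover, for every $q\ge2$,
\begin{equation}\label{cost}
\Big(\EE\int_0^T\|u(t)\|_{L^\infty(G)}^q\dt\Big)^{1/q}\le\exp\big(C_qT^{-1/3}\big)+C_q\|y_0\|^3,
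\end{equation}
where $C_q$ depends only on $q,G,G_0,\kappa$ and $\gamma$.
\end{theorem}

Our second result concerns the cost of fast controls without noise.

\begin{theorem}\label{poly}
Let $g=0$, and let $f=f(r)$ be an odd function satisfying $(A_1)$ and $(A_2)$, for instance $f(r)=-r$. For every $T\in(0,1]$ and every $y_0\in L^2(G)$, there is a deterministic control $u$ such that $y(T)=0$ and
\begin{equation}\label{polycost}
\|u\|_{L^\infty(Q)}\le C\Big(T^{-(3d+13)/6}+\frac{|\bar y_0|}{T}\Big),
\end{equation}
where $C$ depends only on $G,G_0,\kappa$ and $\gamma$.
\end{theorem}

\begin{remark}\label{linear}
Theorem \ref{poly} describes a nonlinear effect. Suppose that $y_0$ does not vanish a.e.\ in $G\setminus\overline{G_0}$. Then, for some $c>0$ and all small $T$, every null control for the linearized equation $y_t+\Delta^2y-a\Delta y=\chi_{G_0}u$ satisfies $\|u\|_{L^2(Q)}\ge\exp(cT^{-1/3})$. Bounds of this type are classical \cite{Miller,Lissy}, and Appendix B recalls the proof.

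The term $|\bar y_0|/T$ in \eqref{polycost} is forced by the balance of mass. We do not claim that the exponent $(3d+13)/6$ is optimal.
\end{remark}

\begin{remark}
Theorem \ref{main} does not contain the theorem of \cite{ZGY}, which uses clamped boundary conditions and allows general Lipschitz functions of $(y,y_x,y_{xx})$. The counterexample in \cite{HL} suggests that, with one control, some restriction like $(A_2)$ is needed. We do not know whether $(A_3)$ can be removed, or whether the exponential in \eqref{cost} is necessary in the presence of noise.
\end{remark}

The main idea is the following. The control prescribes the mean of $y$. While this mean equals a large number $\pm M$, the cubic term draws every solution to the constant $\pm M$ at a rate of order $M^2$, so the initial state is forgotten. Now apply $N+1$ successive pulses of mass, with heights $M\xi_0,\dots,M\xi_N$, where $\max_i|\xi_i|=1$. Every such control erases the initial state. Also, the solution starting from zero is an odd function of $\xi$. By the Borsuk-Ulam theorem, some $\xi$ makes it satisfy $N$ prescribed homogeneous linear conditions. We choose conditions that force very fast decay.

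Passing through large states is in the spirit of Coron's return method \cite{Coron}. Large constant states were used to speed up a nonlinear diffusion in \cite{CDDM}, where one control acts on the whole interval. The use of antipodality to cancel finitely many moments is familiar from the Hobby-Rice theorem \cite{HR}.

In the presence of noise, this construction gives the following result, which is uniform in the initial state.

\begin{theorem}\label{reset}
Assume $(A_1)$ and $(A_3)$. There are $c_0,\eps_0,C>0$ with the following property. For each $\eps\in(0,\eps_0]$, there are a time $t_\eps\in(0,\eps]$ and scalar progressive processes $\iota(t)\in\{0,1\}$ and $\beta(t)$, with $|\beta|\le\eps^{-C}$, such that the feedback
\begin{equation}\label{fb}
u=\big(\beta(t)-c_0\iota(t)\bar y^3\big)\zeta
\end{equation}
gives $\PP(\|y(t_\eps)\|_{-1}>\eps\mid\FF_0)\le\eps$ for every $\FF_0$-measurable $y_0$ with values in $L^2(G)$.
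\end{theorem}

We combine it with a local result that needs smallness only in $H_{-1}$.

\begin{theorem}\label{local}
Assume $(A_1)$ and $(A_2)$. There are $L,k_0\ge1$ with the following property. For every $k\ge k_0$ and every $\FF_0$-measurable $y_0$ with values in $L^2(G)$, there is a progressive control with $|u|\le1$ such that
\[
\PP\big(y(14Lk^{-3})\ne0\mid\FF_0\big)\le e^{-Lk}\qquad\text{on }\{\|y_0\|_{-1}\le e^{-3Lk}\}.
\]
If $g=0$ and $f,y_0$ are deterministic, then so is $u$.
\end{theorem}

Theorem \ref{local} is of the type obtained in \cite{HLP22}. Its proof adapts the Lyapunov function and time iteration of Xiang \cite{Xiang}, which were used for stochastic equations in \cite{HLP26,HP}.

Together, Theorems \ref{reset} and \ref{local} give an attempt to reach zero that can start from any state and fails with small probability. We repeat it on shrinking time intervals until it succeeds, as in coupling arguments for Markov processes. The polynomial bound on $\beta$ is what keeps the expected cost finite.

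Section 2 proves Theorems \ref{reset} and \ref{local}. Section 3 deduces Theorems \ref{main} and \ref{poly}.

\section{The proof of Theorem \ref{reset} and Theorem \ref{local}}

Unless stated otherwise, constants depend only on $G,G_0,\kappa$ and $\gamma$. This includes the constants in Theorems \ref{reset} and \ref{local}. The letter $\MM$ denotes a continuous local martingale, which may change from line to line. When we take expectations in an inequality for a nonnegative process, we remove $\MM$ by localization and Fatou's lemma.

We use freely the inequalities $\|y\|_{-1}\le C\|y\|$, $\|y\|\le C\|y\|_1$, $\|y\|\le\|y\|_{L^4}$ and
\begin{equation}\label{interp}
\|y\|^2\le\|y\|_{-1}\|y\|_1\le\eta\|\nabla y\|^2+C_\eta\|y\|_{-1}^2\qquad(\eta>0).
\end{equation}
We also use the following It\^o formula \cite{GS}. Suppose that $\dd z=(\Delta\mu+\phi)\dt+\Sigma\cdot\dd B$ and $z(0)\in H_{-1}$. Assume that all processes are progressive and that, almost surely, $z\in L^2(0,T;H_1)\cap L^4(Q)$, $\mu\in L^2(0,T;H_{-1})+L^{4/3}(Q)$ and $\phi,|\Sigma|\in L^2(Q)$. Then $z$ has a version that is continuous in $H_{-1}$, and
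\begin{equation}\label{ito}
\dd\|z\|_{-1}^2=\big[-2\la\mu,\tilde z\ra+2\la\phi,z\ra_{-1}+\|\Sigma\|_{-1}^2\big]\dt+2\la z,\Sigma\ra_{-1}\cdot\dd B .
\end{equation}

The control and the noise change the mean, so the cubic term is not monotone in $H_{-1}$. The next lemma takes the place of monotonicity.

\begin{lemma}\label{mono}
Let $v,Y\in L^4(G)$, $z=v-Y$ and $p=Y+\bar z$. Then
\begin{align}
\la v^3-p^3,\tilde z\ra&\ge\tfrac16\big(\|p\tilde z\|^2+\|\tilde z\|_{L^4}^4\big),\label{m1}\\
\la v^3-Y^3,\tilde z\ra&\ge\tfrac1{12}\|p\tilde z\|^2-27\bar z^2\|Y\|^2.\label{m2}
\end{align}
Moreover, there are $c_0,c_1>0$ such that, whenever $Y$ is a constant $M\in\mathbb R$,
\begin{equation}\label{m3}
\la v^3,\tilde z\ra+c_0(\bar v^3-M^3)\la\zeta,z\ra_{-1}\ge c_1(M^2+\|z\|^2)\|z\|^2.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{mono}:]
For real $r$ and $s$,
\begin{equation}\label{quad}
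\tfrac16(r^2+s^2)\le3r^2+3rs+s^2\le4(r^2+s^2).
\end{equation}
Since $v=p+\tilde z$, this gives \eqref{m1}. Next, $p^3-Y^3=3\bar zYp+\bar z^3$, and $\tilde z$ has mean zero. Hence
\[
|\la p^3-Y^3,\tilde z\ra|\le3|\bar z|\,\|Y\|\,\|p\tilde z\|\le\tfrac1{12}\|p\tilde z\|^2+27\bar z^2\|Y\|^2,
\]
which gives \eqref{m2}.

Now let $Y=M$, so that $p=\bar v$ is constant. Put $S=p^2\|\tilde z\|^2+\|\tilde z\|^4$. By \eqref{m1}, $\la v^3,\tilde z\ra\ge S/6$. By \eqref{quad}, we can write $\bar v^3-M^3=D\bar z$ with
\[
\tfrac16(M^2+\bar z^2)\le D\le4(p^2+\bar z^2).
\]
Since $\bar\zeta=1$, we have $\bar z\la\zeta,z\ra_{-1}\ge\frac12\|z\|^2-C\|\tilde z\|^2$. By Young's inequality,
\[
CD\|\tilde z\|^2\le\tfrac1{24}\bar z^4+C_1S\le\tfrac14D\|z\|^2+C_1S.
\]
With $c_0=1/(12C_1)$, the left side of \eqref{m3} is therefore at least $\frac1{12}\|\tilde z\|^4+\frac{c_0}{24}(M^2+\bar z^2)\|z\|^2$. This proves \eqref{m3}.
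\end{proof}

From now on $c_0$ is fixed. We record two consequences of \eqref{ito} under $(A_1)$. First, if $u=u^\flat-c_0\iota\bar y^3\zeta$ with $\iota\in\{0,1\}$, then \eqref{m1} and \eqref{m3} with $Y=M=0$ give
\begin{equation}\label{energy}
\dd\|y\|_{-1}^2+2\|\nabla y\|^2\dt\le C(\|y\|^2+\|u^\flat\|^2)\dt+2\la y,g(y)\ra_{-1}\cdot\dd B.
\end{equation}
Second, if $y_1,y_2$ are solutions with controls $u_1,u_2$, and $z=y_1-y_2$, then \eqref{m2} and \eqref{interp} give
\begin{equation}\label{diff}
\dd\|z\|_{-1}^2\le C\big(\|z\|_{-1}^2+\bar z^2\|y_2\|^2+\|u_1-u_2\|^2\big)\dt+\dd\MM.
\end{equation}

In the next two lemmas, $g=0$ and $f=f(r)$ is odd and $\kappa$-Lipschitz. Given a Lipschitz function $m$ on $[0,1]$, a \emph{solution with mean $m$} is a solution $Y$ of \eqref{eq} with $u=m'(t)\zeta$ and $\bar Y(0)=m(0)$. It satisfies $\bar Y(t)=m(t)$ for all $t$.

\begin{lemma}\label{det}
There are $C,M_0\ge1$ and $c_2>0$ such that the following estimates hold for any solutions $Y,Y_1$ with the same mean $m$, and any $0\le s<t\le1$:
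\begin{gather}
\|Y(t)\|^2+\int_s^t\|\Delta Y\|^2\,\dd r\le C\Big(\|Y(s)\|+\int_s^t|m'|\,\dd r\Big)^2,\label{d1}\\
\|Y(t)-Y_1(t)\|_{-1}\le C\|Y(s)-Y_1(s)\|_{-1}.\label{d2}
\end{gather}
If $m\equiv M\ge M_0$ on $[s,t]$, then
\begin{equation}\label{d3}
\|Y(t)-M\|_{-1}\le e^{-c_2M^2(t-s)}\|Y(s)-M\|_{-1}.
\end{equation}
If $m\equiv0$ on $[s,t]$, then
\begin{equation}\label{d4}
\|Y(t)\|\le C(t-s)^{-1/4}\|Y(s)\|_{-1},\qquad\|Y(t)\|\le C(t-s)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{det}:]
Since $\la Y^3,\Delta Y\ra=-3\|Y\nabla Y\|^2$, the Galerkin approximations started at time $s$ satisfy
\[
\frac{\dd}{\dd t}\|Y\|^2+\|\Delta Y\|^2\le C\|Y\|^2+C|m'|\,\|Y\|.
\]
This gives \eqref{d1}, which passes to the weak limit. Estimate \eqref{d2} follows from \eqref{diff}, because $\bar z=0$.

If $m\equiv M$, then $z=Y-M$ has mean zero, and \eqref{m1} yields
\[
\frac{\dd}{\dd t}\|z\|_{-1}^2\le-\big(\tfrac13M^2-2\kappa\big)\|z\|^2.
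\]
This gives \eqref{d3}.

If $m\equiv0$, then
\begin{equation}\label{d5}
\frac{\dd}{\dd t}\|Y\|_{-1}^2+\|Y\|_1^2+2\|Y\|^4\le C\|Y\|_{-1}^2 .
\end{equation}
From \eqref{d1}, \eqref{interp} and \eqref{d5} we obtain
\begin{equation}\label{d6}
(t-s)\|Y(t)\|^4\le C\int_s^t\|Y\|^4\,\dd r\le C\min\big\{\|Y(s)\|_{-1}^4,\|Y(s)\|_{-1}^2\big\}.
\end{equation}
The first estimate in \eqref{d4} follows. By \eqref{d5}, $X=\|Y\|_{-1}^2$ satisfies $X'\le CX-cX^2$, so $X((s+t)/2)\le C/(t-s)$. Applying \eqref{d6} on $[(s+t)/2,t]$ gives the second estimate.
\end{proof}

Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_j:\lambda_j\le k^2\}$. By Weyl's law, its rank is at most $Ck^d$ for $k\ge1$. The following lemma is the core of the paper. It leads from a large constant to an exponentially small state in a short time.

\begin{lemma}\label{descent}
There is $C_*\ge1$ with the following property. Let $\tau\in(0,1]$, $M\ge M_0$ and $\delta>0$, and let $n,N$ be positive integers such that
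\[
N\ge C_*n(n/\tau)^{d/4},\qquad N\delta\le\tau/24 .
\]
Then there is a continuous piecewise affine function $m$ with
\[
m=M\ \text{on }[0,\delta],\qquad m=0\ \text{on }[6N\delta,1],\qquad|m'|\le M/\delta,
\]
such that the solution with mean $m$ and $Y(0)=M$ satisfies
\begin{equation}\label{small}
\|Y(t)\|_{-1}\le CNM\big(e^{-n}+e^{-c_2M^2\delta}\big),\qquad\tau\le t\le1.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{descent}:]
{\it Step 1.}
Let $\psi$ be the continuous function that vanishes outside $[0,3]$, equals $1$ on $[1,2]$, and is affine on $[0,1]$ and $[2,3]$. For $\xi$ in $\mathbb S=\{\xi\in\mathbb R^{N+1}:\max_i|\xi_i|=1\}$, set
\[
m_\xi(t)=M\sum_{i=0}^N\xi_i\,\psi(t/\delta-3i).
\]
This function vanishes for $t\ge6N\delta$, and $6N\delta\le\tau/4$. Let $Y_\xi$ be the solution with mean $m_\xi$ and $Y_\xi(0)=0$. By \eqref{d1}, $\|Y_\xi(t)\|\le CNM$. By \eqref{diff}, the map $\xi\mapsto Y_\xi$ is continuous into $C([0,1];H_{-1})$. Since $f$ is odd, uniqueness gives $Y_{-\xi}=-Y_\xi$.

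{\it Step 2.}
Put $t_j=\frac\tau2(1+j/n)$ for $0\le j\le n$, and put $k=eC(2n/\tau)^{1/4}$, with $C$ as in \eqref{d4}. The map
\[
\xi\longmapsto\big(\Pi_kY_\xi(t_1),\dots,\Pi_kY_\xi(t_n)\big)
\]
is odd and continuous. If $C_*$ is large enough, its target has dimension at most $N$. Radial projection identifies $\mathbb S$ with the $N$-sphere, so the Borsuk-Ulam theorem gives a zero $\xi$. For this $\xi$ and $1\le j\le n$, \eqref{d4} yields
\[
\|Y_\xi(t_j)\|_{-1}\le k^{-1}\|Y_\xi(t_j)\|\le e^{-1}\|Y_\xi(t_{j-1})\|_{-1}.
\]
This is a form of the squeezing property of Foias and Temam \cite{FT}. It follows that $\|Y_\xi(\tau)\|_{-1}\le CNMe^{-n}$.

{\it Step 3.}
After replacing $\xi$ by $-\xi$ if necessary, we have $\xi_i=1$ for some $i$. Put $s_0=(3i+1)\delta$ and $m(t)=m_\xi(s_0+t)$. Then $m$ has the stated properties, and $Y\equiv M$ on $[0,\delta]$. By \eqref{d2} and \eqref{d3},
\[
\|Y(\tau-s_0)-Y_\xi(\tau)\|_{-1}\le C\|M-Y_\xi(s_0+\delta)\|_{-1}\le CNMe^{-c_2M^2\delta}.
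\]
After time $\tau-s_0$ the mean is zero. Comparing $Y$ with the zero solution by \eqref{d2}, we obtain \eqref{small}.
\end{proof}

We next show that a solution of the stochastic equation can follow such a trajectory.

\begin{proof}[\bf Proof of Theorem \ref{reset}:]
All expectations and probabilities in this proof are conditional on $\FF_0$. Put $\nu=\gamma/4\le1/8$, and let $\tau>0$ be small.

{\it Step 1.}
We choose the reference trajectory, making the pulses very high and very short. Apply Lemma \ref{descent} to the equation with $f=0$, taking
\[
n=\lceil1/\tau\rceil,\qquad N=\lceil C_*n(n/\tau)^{d/4}\rceil,\qquad M=N^{1+2/\nu},\qquad\delta=N^{-1-4/\nu}.
\]
Its hypotheses hold for small $\tau$. We have $\tau^{-1}\le N\le M\le\tau^{-C}$, as well as $M^2\delta=N$ and $(NM)^2=(N\delta)^{-1-\nu}$. The resulting solution $Y$ satisfies
\begin{gather}
\|Y(s)\|_{-1}\le\tau\qquad(\tau\le s\le1),\label{r0}\\
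\|Y(s)\|^2+\int_s^1\|\Delta Y\|^2\,\dd r\le Cs^{-1-\nu}\qquad(0<s\le1).\label{r1}
\end{gather}
Indeed, \eqref{r0} follows from \eqref{small}. For $s\le12N\delta$, the left side of \eqref{r1} is at most $C(NM)^2$ by \eqref{d1}. For larger $s$, it is at most $C/s$ by \eqref{d4} and \eqref{d1}.

We have $(1+\nu)(1-\gamma)\le1-3\nu$. Also, $\|\nabla Y\|^2\le\|Y\|\,\|\Delta Y\|$, so \eqref{r1} gives $\int_{s/2}^{s}\|\nabla Y\|^2\,\dd r\le Cs^{-1/2-\nu}$. Summing over dyadic intervals and using $1/2-\nu\ge3\nu$, we get
\begin{equation}\label{r2}
\int_0^s\big(\|Y(r)\|^{2-2\gamma}+r\|\nabla Y(r)\|^2\big)\,\dd r\le Cs^{3\nu}\qquad(0<s\le1).
\end{equation}

{\it Step 2.}
We remove the linear part of the noise by a change of unknown and a change of clock. Let $\hat\rho$ solve $\dd\hat\rho=\hat\rho\,b\cdot\dd B$ with $\hat\rho(0)=1$, where $b$ is as in $(A_3)$. Set
\[
\vartheta_0=4\tau\wedge\inf\{t:|\hat\rho(t)-1|\ge\tfrac12\},\qquad\rho(t)=\hat\rho(t\wedge\vartheta_0),\qquad\sigma(t)=\int_0^t\rho^2\,\dd r .
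\]
Then $t/4\le\sigma(t)\le4t$, and Doob's inequality gives
\begin{equation}\label{rho}
\EE\sup_{[0,t]}|\rho-1|^2\le Ct,\qquad\PP(\vartheta_0<4\tau)\le C\tau .
\end{equation}
The stopping time $\vartheta_1=\sigma^{-1}(\delta)$ satisfies $\vartheta_1\le4\delta<4\tau$. We use the control
\[
u=\begin{cases}-c_0(\bar y^3-\rho^3M^3)\zeta,&0\le t<\vartheta_1,\\ \rho^3m'(\sigma(t))\zeta,&\vartheta_1\le t\le4\tau.\end{cases}
\]
It has the form \eqref{fb}, with $|\beta|\le CM^3$.

On $[0,\vartheta_0]$, the process $v=y/\rho$ solves
\begin{equation}\label{v}
\dd v=\big[\Delta(-\Delta v+\rho^2v^3+F)+\rho^{-1}u-b\cdot\Sigma\big]\dt+\Sigma\cdot\dd B,
\end{equation}
where $F=f(y)/\rho$ and $\Sigma=(g(y)-by)/\rho$. Put $z(t)=v(t)-Y(\sigma(t))$ and $X=\|z\|_{-1}^2$. By $(A_1)$ and $(A_3)$,
\begin{equation}\label{Phi}
|F|\le\kappa|v|,\qquad\|\Sigma\|^2\le C\Phi,\qquad\text{where }\Phi=1+\|Y(\sigma)\|^{2-2\gamma}+\|z\|^2 .
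\end{equation}

{\it Step 3.}
We show that the initial state is forgotten by time $\vartheta_1$. On $[0,\vartheta_0\wedge\vartheta_1]$ we have $Y(\sigma)=M$ and $\rho^{-1}u=-c_0\rho^2(\bar v^3-M^3)\zeta$. Hence \eqref{ito}, \eqref{m3} and \eqref{Phi} give
\[
\dd X+2c_1\rho^2(M^2+\|z\|^2)\|z\|^2\dt\le C\big(M\|z\|+\|z\|^2+M^{2-2\gamma}\big)\dt+\dd\MM .
\]
Since $M$ is large, Young's inequality yields
\[
\dd X+c\rho^2(M^2+X)X\dt\le CM^{2-2\gamma}\dt+\dd\MM .
\]
Let $K=3+8/\nu$ and $w=(\sigma/\delta)^K\le1$. Then
\[
\dd(wX)\le\rho^2w\big[(K/\sigma-cM^2)X-cX^2\big]\dt+CM^{2-2\gamma}\dt+\dd\MM .
\]
The bracket is always at most $K^2/(4c\sigma^2)$, and it is nonpositive when $\sigma\ge K/(cM^2)$. Since $\dd\sigma=\rho^2\dt$, the integral of the first term on the right is at most
\[
C\delta^{-K}M^{-2(K-1)}=C\delta^{-1}N^{1-K}=C\delta .
\]
Let $\mathcal E=\{\vartheta_1\le\vartheta_0\}$. Because $w(0)=0$ and $w(\vartheta_1)=1$, we obtain, for every $y_0$,
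\begin{equation}\label{forget}
\EE[\one_{\mathcal E}X(\vartheta_1)]\le C\delta+C\delta M^{2-2\gamma}\le C\delta^{3\nu}.
\end{equation}
The last inequality uses \eqref{r2} with $s=\delta$.

{\it Step 4.}
We now track the rest of the trajectory. On $\mathcal E$, define
\[
Z(t)=X(t)+\int_{\vartheta_1}^t\|z\|_1^2\,\dd r,\qquad\vartheta=\vartheta_0\wedge\inf\{t\ge\vartheta_1:Z(t)\ge1\}.
\]
On $[\vartheta_1,\vartheta]$, the control terms in the equations for $v$ and $Y(\sigma)$ cancel. Writing $Y$ for $Y(\sigma)$, we have
\begin{equation}\label{z}
\dd z=\Delta\big[-\Delta z+(\rho^2-1)\Delta Y+\rho^2(v^3-Y^3)+F\big]\dt+\Sigma\cdot(\dd B-b\dt).
\end{equation}
Let $p=Y+\bar z$. Since $v=p+\tilde z$, we have $|\la F,\tilde z\ra|\le\kappa(\|p\tilde z\|+\|z\|^2)$. Up to a constant, the term $\|p\tilde z\|$ is absorbed by the positive term in \eqref{m2}. Thus \eqref{ito} gives
\begin{equation}\label{Z}
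\dd Z\le C\big(|\rho-1|^2\|\nabla Y(\sigma)\|^2+\bar z^2\|Y(\sigma)\|^2+\Phi\big)\dt+\dd\MM .
\end{equation}

For $\vartheta_1\le t\le\vartheta$, \eqref{interp} and the definition of $\vartheta$ give $\int_{\vartheta_1}^t\|z\|^2\,\dd r\le t^{1/2}$. Together with \eqref{r2}, this gives the pathwise bound
\begin{equation}\label{intPhi}
\int_{\vartheta_1}^t\Phi\,\dd r\le Ct^{3\nu}.
\end{equation}
The coefficient of $\bar z^2$ in \eqref{Z} is too large for Gronwall's lemma, so we estimate $\bar z$ separately. By \eqref{z}, $\dd\bar z=\bar\Sigma\cdot(\dd B-b\dt)$. From Doob's inequality, \eqref{Phi}, \eqref{forget} and \eqref{intPhi}, we get
\begin{equation}\label{mean}
\EE\Big[\one_{\mathcal E}\sup_{\vartheta_1\le t\le\vartheta\wedge4s}\bar z(t)^2\Big]\le Cs^{3\nu},\qquad\delta\le s\le16\tau .
\end{equation}

Integrate \eqref{Z} and substitute $s=\sigma(t)$, so that $t\le4s$ and $\dd t\le4\,\dd s$. The function $Y(s)$ is deterministic. Hence \eqref{rho}, \eqref{forget}, \eqref{intPhi} and \eqref{mean} give
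\[
\EE[\one_{\mathcal E}Z(\vartheta)]\le C\tau^{3\nu}+C\int_\delta^{16\tau}\big(s\|\nabla Y(s)\|^2+s^{3\nu}\|Y(s)\|^2\big)\,\dd s\le C\tau^{2\nu},
\]
where the last step uses \eqref{r1} and \eqref{r2}.

Therefore, with probability at least $1-C\tau^\nu$, we have $\vartheta_0=4\tau$ and $Z(\vartheta)\le\tau^\nu<1$. On this event $\vartheta=4\tau$. Since $\sigma(4\tau)\ge\tau$, \eqref{r0} then gives
\[
\|y(4\tau)\|_{-1}\le2(\tau^{\nu/2}+\tau).
\]
Taking $\tau=\eps^{3/\nu}$ and $t_\eps=4\tau$ proves the theorem.
\end{proof}

For the local result we use the spectral inequality of Burq and Moyano \cite{BM}, which extends that of Lebeau and Robbiano \cite{LeR} to Neumann conditions and sets of positive measure. It states that there is $C_0=C_0(G,G_0)>0$ such that
\begin{equation}\label{spec}
\|\Pi_ky\|_{L^\infty(G)}^2\le e^{C_0k}\|\chi_{G_0}\Pi_ky\|^2\qquad(k\ge1,\ y\in L^2(G)).
\end{equation}
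In particular, $\Pi_k$ has norm at most $e^{C_0k/2}$ from $L^2$ to $L^\infty$. By duality, the same bound holds from $L^1$ to $L^2$, also for $\ell^2$-valued functions.

\begin{proof}[\bf Proof of Theorem \ref{local}:]
{\it Step 1.}
Fix a large $k$, and write $\Pi=\Pi_k$ and $\Gamma=k^4e^{C_0k}$. We compute the drift of
\[
V_k(y)=\Gamma^2\|\Pi y\|^2+\|y\|_{-1}^2
\]
at times when $u=-\Gamma\Pi y$. By $(A_1)$ and $(A_2)$, the functions $f(y)-ay$ and $g(y)-b_0y$ have $L^1$ norm at most $C\|y\|^{1+\gamma}$. Put
\[
\mathcal R=\big(\|y\|_{L^4}^3+\|y\|^{1+\gamma}\big)\|\Pi y\|+\|y\|^{2+2\gamma}.
\]
The drift of $\|\Pi y\|^2$ is
\[
-2\|\Delta\Pi y\|^2+2\la y^3+f(y),\Delta\Pi y\ra-2\Gamma\|\chi_{G_0}\Pi y\|^2+\|\Pi g(y)\|^2 .
\]
Since $a$ and $b_0$ do not depend on $x$, \eqref{spec} bounds it by
\[
(-2k^4+2\kappa k^2+2\kappa^2)\|\Pi y\|^2+e^{Ck}\mathcal R\le-\tfrac32k^4\|\Pi y\|^2+e^{Ck}\mathcal R .
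\]
By \eqref{ito}, \eqref{interp} and $|\bar y|\le\|\Pi y\|$, the drift of $\|y\|_{-1}^2$ is at most
\[
-\tfrac32\|y\|_1^2-2\|y\|_{L^4}^4+2\mathcal R+CV_k .
\]

Suppose that $\|y\|_{-1}\le1$. We use Young's inequality, \eqref{interp} and the bound $\|\Pi y\|\le\min\{\|y\|,k\|y\|_{-1}\}$ to obtain
\begin{align*}
(\Gamma^2e^{Ck}+2)\mathcal R&\le2\|y\|_{L^4}^4+e^{C'k}\big(\|\Pi y\|^4+\|y\|^2\|\Pi y\|^\gamma+\|y\|_{-1}^{1+\gamma}\|y\|_1^{1+\gamma}\big)\\
&\le2\|y\|_{L^4}^4+e^{C''k}\|y\|_{-1}^\gamma\|y\|_1^2 .
\end{align*}
Choose $L\ge1$, independent of $k$, such that
\[
e^{(C''-\gamma L)k}\le\tfrac12,\qquad V_k(y)\le e^{Lk}\|y\|_{-1}^2,\qquad\Gamma\|\Pi y\|_{L^\infty}\le e^{Lk}\|y\|_{-1}.
\]
Note that $\|y\|_{-1}^2\le C\|\Pi y\|^2+k^{-4}\|y\|_1^2$. Hence, for large $k$ and whenever $\|y\|_{-1}\le e^{-Lk}$, the drift of $V_k$ is at most
\begin{equation}\label{lyap}
-\tfrac32k^4\Gamma^2\|\Pi y\|^2-\|y\|_1^2+CV_k\le-\tfrac12k^4V_k .
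\end{equation}

Let $\pi_k$ be the nearest point projection of $H_{-1}$ onto its ball of radius $e^{-Lk}$, and put $\mathcal U_k(y)=-\Gamma\Pi\pi_k(y)$. This map is Lipschitz from $H_{-1}$ to $L^2(G)$. It equals $-\Gamma\Pi y$ on the ball, and it satisfies $|\mathcal U_k(y)|\le1$ for all $y$.

{\it Step 2.}
Put $k_n=2^nk$, $s_0=0$ and $s_{n+1}=s_n+12Lk_n^{-3}$. Then $s_\infty=\lim s_n\le14Lk^{-3}$. Use $u=\mathcal U_{k_n}(y)$ on $[s_n,s_{n+1})$, and $u=0$ after $s_\infty$. This defines a bounded progressive control, so the solution is continuous in $H_{-1}$ through $s_\infty$.

We condition on $\FF_0$ and work on $\mathcal E_0=\{\|y_0\|_{-1}\le e^{-3Lk}\}$. Define
\[
\mathcal E_{n+1}=\mathcal E_n\cap\big\{\|y(t)\|_{-1}<e^{-Lk_n}\text{ for all }t\in[s_n,s_{n+1}]\big\}.
\]
We claim that $\EE[\one_{\mathcal E_n}\|y(s_n)\|_{-1}^2]\le e^{-5Lk_n}$. This holds for $n=0$. Assume it for $n$. Stop the process $\one_{\mathcal E_n}e^{k_n^4(t-s_n)/2}V_{k_n}(y(t))$ at the first time $t\ge s_n$ with $\|y(t)\|_{-1}\ge e^{-Lk_n}$. By \eqref{lyap}, the stopped process is a supermartingale on $[s_n,s_{n+1}]$, with initial expectation at most $e^{-4Lk_n}$. Therefore
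\[
\EE[\one_{\mathcal E_{n+1}}\|y(s_{n+1})\|_{-1}^2]\le e^{-10Lk_n}=e^{-5Lk_{n+1}},\qquad\PP(\mathcal E_n\setminus\mathcal E_{n+1})\le e^{-2Lk_n}.
\]
This proves the claim.

On $\bigcap_n\mathcal E_n$ we have $y(s_\infty)=0$, and the solution then stays at zero by uniqueness. The probability of the complementary event is at most $\sum_ne^{-2Lk_n}\le e^{-Lk}$. The last assertion of the theorem is clear from the form of the feedback.
\end{proof}

\section{The proof of Theorem \ref{main} and Theorem \ref{poly}}

The zero state is preserved when $u=0$. It is therefore enough to prove both theorems for $T$ below a fixed small constant.

\begin{proof}[\bf Proof of Theorem \ref{main}:]
{\it Step 1.}
For small $h>0$, put $k=(28L/h)^{1/3}$ and $\eps=e^{-3Lk}\le h/2$. An \emph{attempt of length $h$} consists of the control of Theorem \ref{reset}, followed by that of Theorem \ref{local}, which takes time $h/2$, followed by the zero control.

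The assumptions are invariant under time shifts. So an attempt can start at any deterministic time and from any state. Conditionally on the past, it fails to end at zero with probability at most
\[
e^{-3Lk}+e^{-Lk}\le\exp(-h^{-1/3}).
\]
Whether or not it succeeds, its control has the form
\begin{equation}\label{form}
u=u^\flat-c_0\iota\bar y^3\zeta,\qquad\iota\in\{0,1\},\qquad|u^\flat|\le\exp(Ch^{-1/3}).
\end{equation}

{\it Step 2.}
For $j\ge1$, put $t_j=T(1-1/j)$ and $h_j=t_{j+1}-t_j=T/(j(j+1))$. We define $u$ successively on the intervals $[t_j,t_{j+1})$. On the event $A_j=\{y(t_j)\ne0\}$ we run an attempt of length $h_j$. On its complement we set $u=0$.

Then $A_{j+1}\subset A_j$ and $\PP(A_{j+1})\le\exp(-h_j^{-1/3})\PP(A_j)$. With $R=T^{-1/3}\ge1$, this gives
\[
\PP(A_j)\le\exp\Big(-R\sum_{i<j}i^{2/3}\Big)\le\exp\big(-\tfrac35R(j-1)^{5/3}\big).
\]
Almost surely, there is thus a $j$ such that $y=0$ and $u=0$ on $[t_j,T)$. Hence $y$ is the solution of \eqref{eq} on $[0,T]$ for the control $u$, and $y(T)=0$.

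{\it Step 3.}
We estimate the cost. By \eqref{form}, for every $q\ge2$,
\begin{equation}\label{flat}
\EE\|u^\flat\|_{L^\infty(Q)}^q\le\sum_{j\ge1}\exp\Big(R\big[Cqj^{2/3}-\tfrac35(j-1)^{5/3}\big]\Big)\le\sum_{j\ge1}e^{R(C_q-j)}\le e^{C_qR}.
\end{equation}
It remains to bound $\bar y^3$. Let $X=\|y\|_{-1}^2$ and $r=3q/2$. The martingale in \eqref{energy} has quadratic variation at most $CX\|y\|^2\dt$. By It\^o's formula and \eqref{interp},
\begin{align*}
\dd X^r&\le rX^{r-1}\big(-2\|\nabla y\|^2+C_q\|y\|^2+C\|u^\flat\|^2\big)\dt+\dd\MM\\
&\le C_q\big(X^r+\|u^\flat\|^{3q}\big)\dt+\dd\MM .
\end{align*}
Gronwall's lemma and \eqref{flat}, with $3q$ in place of $q$, now yield
\[
\sup_{t\le T}\EE|\bar y(t)|^{3q}\le\sup_{t\le T}\EE X(t)^r\le C_q\big(\|y_0\|^{3q}+e^{C_qR}\big).
\]
Together with \eqref{form} and \eqref{flat}, this proves \eqref{cost}.
\end{proof}

Without noise, we can use the full exponential accuracy of Lemma \ref{descent}.

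\begin{proof}[\bf Proof of Theorem \ref{poly}:]
Put $\tau=T/5$, $k=(14L/\tau)^{1/3}$ and
\[
n=\lceil4Lk\rceil,\qquad N=\lceil C_*n(n/\tau)^{d/4}\rceil,\qquad\delta=\frac{\tau}{24N},\qquad M=\Big(\frac{n}{c_2\delta}\Big)^{1/2}.
\]
As $T\to0$,
\[
n\asymp T^{-1/3},\qquad N\asymp T^{-(d+1)/3},\qquad\delta\asymp T^{(d+4)/3},\qquad M\asymp T^{-(d+5)/6}.
\]
Hence $M/\delta\asymp T^{-(3d+13)/6}$. Let $m$ and $Y$ be given by Lemma \ref{descent}. On $[0,4\tau)$ we take
\[
u(t)=\begin{cases}-\tau^{-1}\bar y_0\,\zeta,&0\le t<\tau,\\ 0,&\tau\le t<2\tau,\\ \tau^{-1}M\zeta,&2\tau\le t<3\tau,\\ m'(t-3\tau)\zeta,&3\tau\le t<4\tau.\end{cases}
\]
The mean vanishes on $[\tau,2\tau]$, so \eqref{d4} gives $\|y(2\tau)\|\le C\tau^{-1/2}$ for every $y_0$. Then $\bar y(3\tau)=M$, and \eqref{d1} gives $\|y(3\tau)\|\le CM$. By \eqref{d3},
\[
\|y(3\tau+\delta)-Y(\delta)\|_{-1}=\|y(3\tau+\delta)-M\|_{-1}\le CMe^{-n}.
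\]
By \eqref{d2} and \eqref{small}, for small $T$,
\[
\|y(4\tau)\|_{-1}\le CNMe^{-n}\le e^{-3Lk},
\]
because $NM$ is bounded by a power of $k$.

On $[4\tau,5\tau]$ we apply Theorem \ref{local}. The solution is deterministic and the probability of failure is less than one, so $y(T)=0$. This last control is bounded by $1$, and \eqref{polycost} follows.
\end{proof}

\section*{Appendix A}

We prove the well-posedness result used above by the method of local monotonicity, following \cite[Section 5.1]{LiuR}.

\begin{lemmaA}
Assume $(A_1)$. Let $\iota(t)\in\{0,1\}$ and $\mathcal U(t,y)$ be progressive. Suppose that $\mathcal U(t,\cdot):H_{-1}\to L^2(G)$ is Lipschitz with a deterministic constant independent of $t$, and that $\int_0^T\|\mathcal U(t,0)\|^2\dt<\infty$ a.s. Then \eqref{eq}, with $u=\mathcal U(t,y)-c_0\iota\bar y^3\zeta$, has a unique solution for every $\FF_0$-measurable $y_0$ with values in $L^2(G)$.
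\end{lemmaA}

\begin{proof}
Here constants may depend on the data. For the difference $z$ of two solutions, \eqref{diff} shows that
\[
\|z(t)\|_{-1}^2\exp\Big(-C\int_0^t(1+\|y_1\|^4+\|y_2\|^4)\,\dd r\Big)
\]
is a nonnegative local supermartingale. This gives uniqueness, also on events of $\FF_0$ and up to stopping times. By localization, we may therefore assume that $\|y_0\|$ and $\int_0^T\|\mathcal U(t,0)\|^2\dt$ are bounded.

Suppose first that $\iota=0$. Denote the drift by $\mathcal A(y)$, with the convention $\la\Delta\mu,z\ra_{-1}=-\la\mu,\tilde z\ra$. By \eqref{m2} and \eqref{interp}, for $v,w\in H_1\cap L^4(G)$,
\begin{equation}\label{A1}\tag{A.1}
2\la\mathcal A(w)-\mathcal A(v),w-v\ra_{-1}+\|g(w)-g(v)\|_{-1}^2\le C(1+\|v\|^2)\|w-v\|_{-1}^2 .
\end{equation}

Let $y_n$ be the Galerkin approximation in $\operatorname{span}\{e_0,\dots,e_n\}$. Since $\la y_n^3,\Delta y_n\ra\le0$, It\^o's formula for $\|y_n\|^2$ and the Burkholder-Davis-Gundy inequality bound $y_n$ in $L^4(\Omega;L^\infty(0,T;L^2(G)))$ and in $L^2(\Omega\times(0,T);H_2)$. Then \eqref{ito} and \eqref{m1} bound it in $L^4(\Omega\times Q)$.

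Let $\mathcal K$ be the space of progressive processes in $L^2(\Omega\times(0,T);H_1)\cap L^4(\Omega\times Q)$. Along a subsequence, $y_n\rightharpoonup y$ in $\mathcal K$, $\mathcal A(y_n)\rightharpoonup\Theta$ in $\mathcal K'$, and $g(y_n)\rightharpoonup\Sigma$ in $L^2(\Omega\times Q;\ell^2)$. The limit inherits the above bounds and satisfies $\dd y=\Theta\dt+\Sigma\cdot\dd B$. Also, $y_n(t)\rightharpoonup y(t)$ in $L^2(\Omega;L^2(G))$ for each $t$.

For $v\in\mathcal K$, put $\varrho(t)=C\int_0^t(1+\|v\|^2)\,\dd r$, with $C$ as in \eqref{A1}. Apply \eqref{ito} to $e^{-\varrho}\|y_n\|_{-1}^2$ and to $e^{-\varrho}\|y\|_{-1}^2$. Using \eqref{A1} with $w=y_n$, and weak lower semicontinuity at time $T$, we obtain
\[
\EE\int_0^Te^{-\varrho}\Big[2\la\Theta-\mathcal A(v),y-v\ra_{-1}+\|\Sigma-g(v)\|_{-1}^2-\varrho'\|y-v\|_{-1}^2\Big]\dt\le0 .
\]
The choice $v=y$ gives $\Sigma=g(y)$. Next take $v=y-\eta\phi e_j$, where $\phi$ is a bounded scalar progressive process. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\Theta=\mathcal A(y)$. So $y$ is a solution.

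For general $\iota$, replace $\bar y$ in the cubic feedback by its truncation at $\pm R$. The feedback is then Lipschitz, and the preceding case applies. This solves the original equation until $|\bar y|$ reaches $R$. Up to that time \eqref{energy} holds, so \eqref{interp} and Gronwall's lemma show that this happens by time $T$ with probability at most $C/R^2$. Letting $R\to\infty$ completes the proof.
\end{proof}

\section*{Appendix B}

We prove the lower bound in Remark \ref{linear}. Here constants may depend on $y_0$.

\begin{proof}
Choose $\varphi,\psi\in C_c^\infty(G\setminus\overline{G_0})$ with $\la y_0,\varphi\ra=1$ and $\psi=1$ on the support of $\varphi$. Let $p(t)=e^{-t(\Delta^2-a\Delta)}\varphi$, with Neumann conditions, and let $w=e^{-k\psi}p$ for $k\ge1$. We have
\[
\|e^{\mp k\psi}\Delta(e^{\pm k\psi}w)-\Delta w\|\le C(k\|\nabla w\|+k^2\|w\|),\qquad\|\nabla w\|^2\le\|w\|\,\|\Delta w\|.
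\]
Testing the equation for $p$ with $e^{-2k\psi}p$ therefore gives $\frac{\dd}{\dd t}\|w\|^2\le Ck^4\|w\|^2$. Hence $\|\chi_{G_0}p(t)\|\le e^{-k+Ck^4T}\|\varphi\|$ for $t\le T$.

Take $k=(2CT)^{-1/3}$. If $y(T)=0$ and $T$ is small, then
\[
\tfrac12\le\la y_0,p(T)\ra=-\int_0^T\la u(t),\chi_{G_0}p(T-t)\ra\dt\le e^{-k/2}\|\varphi\|\,\|u\|_{L^2(Q)} .
\]
This is the required bound.
\end{proof}

\end{document}
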